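\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sharp Capturability Thresholds for Fixed-Time Impact\\ on a Maneuvering Target with Lagged Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when a constant-speed interceptor in the plane can be sure of hitting an evading target at a prescribed time. The kinematics is nonlinear, the autopilot has any order $k\ge0$, and the target controls the $d$-th derivative of its position, with authority $j$ along the interceptor's velocity. For short times-to-go, the target forces a miss if $d\le k+2$ and $j>0$, however agile the interceptor is. At the critical order $d=k+3$ there is a sharp threshold for $j$, which is computed for every $k$. Above it the target forces a miss from every position, and below it a hit is guaranteed from an open set of positions. For an ideal autopilot with speed $V$ and acceleration limit $A$, the threshold is $A^2=32Vj$. For this autopilot and a class of slow linear targets at long range, the whole game is solved: the smallest guaranteed miss is given in closed form, with a guidance law that attains it. Finally, with no acceleration limit, no finite control effort guarantees a hit on a target that can accelerate in every direction without lag.
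\end{abstract}

\section{Introduction}

Impact-time guidance steers a vehicle so that it meets its target at a time fixed in advance. The subject has grown steadily since the work of Jeon, Lee, and Tahk \cite{Jeon}, mainly because of its use in coordinating several vehicles. It is inherently nonlinear, because a constant-speed vehicle can change its arrival time only by bending its path. Near a collision course this effect is of second order, so the usual linearization removes it.

For a stationary target, the minimum-effort problem was treated with quadratic kinematics by Merkulov, Weiss, and Shima \cite{Merkulov}, and with exact kinematics by Wang, Chen, Wang, and Li \cite{Wang}. The approach of \cite{Wang} was later carried over to impact-angle constraints \cite{Wu}, field-of-view constraints \cite{Lu}, and nonmaneuvering moving targets \cite{WangChen}. In all these works the future motion of the target is known.

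For an evading target, capturability is well understood when the impact time is not prescribed. In the games linearized about a collision course, an advantage in acceleration gives zero miss if neither player has a lag \cite{Gutman}. With first-order lags, an advantage in both acceleration and its rate suffices \cite{Shinar}. These games have a nominal final time, but they measure only the lateral miss. With exact kinematics and no lags, Cockayne \cite{Cockayne} showed that a faster pursuer with at least the evader's acceleration achieves point capture. The homicidal chauffeur game \cite{Isaacs,Merz} and recent feedback designs such as \cite{Patra} also leave the capture time free. We know of no published counterpart of these criteria for a prescribed impact time and lagged dynamics.

Such a counterpart is established here. Let the interceptor have speed $V$ and lateral acceleration $a$, and let it control $a^{(k)}$ within a range of half-width $B$. Let the target control the $d$-th derivative of its position within a range of half-width $j$ along the interceptor's velocity. Theorem~\ref{T1}, which concerns short times-to-go, shows that the target wins if $d\le k+2$ and $j>0$. If $d=k+3$, the outcome changes at $j=j^*$, where
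\begin{equation}\label{star}
Vj^*=\begin{cases}B^2/32,&k=0,\\ c_{k+2}\,|a|\,B,&k\ge1,\end{cases}
\qquad c_n=\max_{0\le q\le1}\frac{q^n(1-q)}{1+q^n}.
\end{equation}
For example, $c_3\approx0.0767$ and $c_4\approx0.0601$. Thus, unless $j=0$, prescribing the impact time requires the target to be slower to respond by one full order of lag. Theorem~\ref{T2} solves the whole engagement for $k=0$, slow linear targets, and long ranges, including the case $j=j^*$. Theorem~\ref{T3} replaces the acceleration limit by the control effort used in \cite{Wang}, and gives an integral test for a hit with finite effort.

Several classical ideas are used: zero-effort predictions \cite{Gutman,Shinar}, sets that one player can keep invariant \cite{KS}, and the turn-then-straight coordinates of the homicidal chauffeur game \cite{Isaacs,Merz}. The rescaling by time-to-go was suggested by the scaling lemma of \cite{Wang}.

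Section~\ref{S2} formulates the game, and Section~\ref{S3} characterizes its final stage. Section~\ref{S4} treats complete engagements against linear targets. Examples are given in Section~\ref{S5} and conclusions in Section~\ref{S6}. The proofs are collected in the appendices.

\section{Problem Formulation}\label{S2}

Identify the plane with $\mathbb C$, and choose the unit of length so that $V=1$. The position $p$, heading $\theta$, and lateral acceleration $a$ of the interceptor satisfy
\begin{equation}\label{kin}
\dot p=e^{i\theta},\qquad \dot\theta=a,\qquad a^{(k)}=G(a,\dots,a^{(k-1)})+Bu,\qquad |u|\le1,
\end{equation}
where $B>0$ and $G$ is Lipschitz. The ideal autopilot is the case $k=0$, in which $G=0$ and $B$ is the acceleration limit $A$. A first-order lag $T_M$ gives $k=1$, $G=-a/T_M$, and $B=A/T_M$.

The target has a state $\xi$ and a measurable control $w$ with values in a compact set $W$. Its vector field is continuous, and is locally Lipschitz and of linear growth in $\xi$, uniformly in $w$. The target has \emph{order} $d\ge1$ if its position $p_T$ and the first $d-1$ derivatives of $p_T$ are continuous functions of $\xi$, absolutely continuous in time, and
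\[
p_T^{(d)}=F(\xi,w)
\]
with $F$ continuous. We allow $F$ to be independent of $w$, so more sluggish targets are included.

A \emph{guidance law} assigns to each $w(\cdot)$ a nonempty set of measurable responses $u(\cdot)$. It must be causal: if two target controls agree up to time $t$, then each response to one agrees up to time $t$ with some response to the other. This standard notion \cite{Chentsov} covers nonanticipative strategies as well as discontinuous feedbacks with Filippov solutions. It lets the interceptor know the current state and control of the target.

A target control together with one of its responses is a \emph{play}. Its \emph{miss} is $|p(t_f)-p_T(t_f)|$. A law \emph{guarantees} a miss $\varepsilon$ if no play has a larger miss, and it guarantees a \emph{hit} if $\varepsilon=0$.

\begin{problem}\label{P1}
Given the initial states and the impact time $t_f$, decide whether some guidance law guarantees a hit.
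\end{problem}

Throughout, $s=t_f-t$ is the time-to-go. The \emph{configuration} $\gamma=(\theta,a,\dots,a^{(k-1)},\xi)$ consists of all states except $p$. The along-track authority of the target is
\[
j(\gamma)=\tfrac12\Big(\max_{w\in W}\Re[e^{-i\theta}F(\xi,w)]-\min_{w\in W}\Re[e^{-i\theta}F(\xi,w)]\Big),
\]
and $j^*(\gamma)$ is given by Eq.~\eqref{star} with $V=1$.

\section{Characterization of the Endgame}\label{S3}

In this section the game is reduced to two scalar equations, from which the threshold is obtained. Set $n=k+2$ and fix a configuration $\gamma_0$. A subscript $0$ denotes evaluation at $\gamma_0$, and $j$, $j^*$ stand for $j(\gamma_0)$, $j^*(\gamma_0)$. If $k\ge1$, we assume $a_0\ge0$, which a reflection achieves.

\subsection{Reduced System}

Let $w^+$ and $w^-$ attain the maximum and the minimum in $j(\gamma_0)$. Set
\[
F_0=\tfrac12[F(\xi_0,w^+)+F(\xi_0,w^-)],\qquad \omega(w)=\Re[e^{-i\theta_0}(F(\xi_0,w)-F_0)].
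\]
Then $|\omega|\le j$ and $\omega(w^\pm)=\pm j$. We predict the heading $\nu$ time units ahead, and the two final positions, by
\begin{gather*}
\hat\theta(t,\nu)=\sum_{l=0}^k\theta^{(l)}(t)\frac{\nu^l}{l!}+G_0\frac{\nu^{k+1}}{(k+1)!},\\
Q=p+\int_0^se^{i\hat\theta(t,\nu)}d\nu,\qquad P=\sum_{l=0}^{d-1}p_T^{(l)}\frac{s^l}{l!}+F_0\frac{s^d}{d!}.
\end{gather*}
Write $\psi=\hat\theta(t,s)$ and $X+iY=e^{-i\psi}(P-Q)$. At $s=0$ the modulus of $X+iY$ is the miss. Define
\[
\zeta=\frac{n!\,Y}{Bs^n},\qquad E=\frac{n!\,(X+\Xi)}{s^{n+1}},
\]
where $\Xi$, and a function $f$ needed below, are
\[
\Xi=\frac{Y^2}{2s},\quad f(\zeta)=\frac{B^2\zeta^2}4\quad(k=0);\qquad
\Xi=-\frac{a_0sY}n,\quad f(\zeta)=\frac{a_0B\zeta}n\quad(k\ge1).
\]
For a game that starts with time-to-go $h$, let $\tau=\ln(h/s)$. In this section and in Appendix~A, a prime denotes $d/d\tau$.

\begin{lemma}\label{L1}
Let $d=n+1$. There is a constant $M_0$ such that, for any $M,\eta>0$, the following holds on every play that starts close enough to $\gamma_0$ with $h$ small enough.
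\begin{itemize}
\item[(a)] At almost every time at which $|\zeta|+|E|\le M$,
\begin{equation}\label{red}
\zeta'=n(\zeta-bu)+e_1,\qquad E'=(n+1)E+f(\zeta)+\omega(w)+e_2,
\end{equation}
with $|b-1|,|e_1|,|e_2|\le\eta$. The terms $b$ and $e_1$ are independent of $u$ and locally Lipschitz in the interceptor's state.
\item[(b)] If the miss is at most $s^{n+1}$, then $|\zeta|+|E|\le M_0$ at time-to-go $s$.
\end{itemize}
\end{lemma}

Thus the interceptor acts on the timing error $E$ only through the lateral error $\zeta$, which is itself unstable. A large $|\zeta|$ has a strong effect on $E$, but leaves little control for changing $\zeta$ when the target reverses its maneuver.

\subsection{Timing Authority of the Interceptor}

For $\kappa\in[0,1]$, let $I=[0,\kappa]$ if $k=0$ and $I=[-\kappa,\kappa]$ if $k\ge1$. The function $f$ is nondecreasing on $I$. The highest and lowest solutions of $\zeta'=n(\zeta-u)$, $|u|\le1$, that start at $\zeta\in I$ and stay in $I$ are
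\[
\Phi_+(\tau,\zeta)=\min\{\kappa,\,(1+\zeta)e^{n\tau}-1\},\qquad
\Phi_-(\tau,\zeta)=\max\{\min I,\,1-(1-\zeta)e^{n\tau}\}.
\]
The timing correction available between them is measured by
\[
H(\kappa,\zeta)=\frac{n+1}2\int_0^\infty e^{-(n+1)\tau}\big[f(\Phi_+)-f(\Phi_-)\big]d\tau .
\]

\begin{lemma}\label{L2}
We have $H(\kappa,\kappa)\le j^*$ for all $\kappa\in[0,1]$. For some $\kappa\in(0,1)$, we have $H(\kappa,\zeta)\ge j^*$ for all $\zeta\in I$.
\end{lemma}

\subsection{Capturability Threshold}

\begin{theorem}\label{T1}
Let the autopilot have order $k\ge0$ and the target have order $d$.
\begin{itemize}
\item[(i)] Suppose that $d\le k+2$ and $j(\gamma_0)>0$, or that $d=k+3$ and $j(\gamma_0)>j^*(\gamma_0)$. Then there is $c>0$ with the following property. For all initial configurations near $\gamma_0$, all small times-to-go $h>0$, and all interceptor positions, every guidance law has a play with miss at least $ch^d$.
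\item[(ii)] Suppose that $d=k+3$ and $j(\gamma_0)<j^*(\gamma_0)$. Then, for all initial configurations near $\gamma_0$ and all small $h>0$, there is a nonempty open set of interceptor positions from which a guidance law guarantees a hit.
\end{itemize}
\end{theorem}

The continuations of a given play from time $t_f-h$ form a guidance law for the remaining game. Part (i) therefore constrains engagements of any duration.

\begin{corollary}\label{C1}
If a guidance law guarantees a hit, from any initial state and for any $t_f>0$, then none of its plays ends at a configuration satisfying the hypothesis of Theorem~\ref{T1}(i).
\end{corollary}

\section{Complete Engagements against Linear Targets}\label{S4}

Let $k=0$ in this section. The target is linear and isotropic, and $P$ now denotes the position it would reach at $t_f$ with zero control. Thus
\begin{equation}\label{lin}
\dot P=m(s)w,\qquad |w|\le1,\qquad P(t_f)=p_T(t_f),
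\end{equation}
where $w\in\mathbb C$ and $m\ge0$ is continuous. The target can still move $P$ by $\rho(s)=\int_0^sm$ in any direction. Two standard models of order $3$ are the following.
\begin{itemize}
\item[(T1)] The acceleration follows a command of modulus at most $a_T$ through a lag $T_1$. Then $j=a_T/T_1$ and $m\le\min\{js^2/2,\,a_Ts\}$.
\item[(T2)] The velocity follows a command of modulus at most $v_T$ through two lags $T_1$, $T_2$. Then $j=v_T/(T_1T_2)$ and $m\le\min\{js^2/2,\,v_T\}$.
\end{itemize}

\subsection{Optimal Guidance with an Acceleration Limit}

Choose units with $V=A=1$, so that the turning radius is one. Assume
\begin{equation}\label{M}
m(s)\le\min\{s^2/64,\ 1/16\}\qquad(0\le s\le t_f).
\end{equation}
Let $z=x+iy=e^{-i\theta}(P-p)$ and $r=|z|$. Outside the left turning circle we write
\[
z=i+(\ell-i)e^{i\varphi},\qquad \ell>0 .
\]
For $\varphi\ge0$, this says that $P$ is reached by a left turn through $\varphi$ followed by a segment of length $\ell$. In particular $r\le\varphi+\ell$. Set
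\[
L=\varphi+\ell,\qquad S=s-\rho(s),\qquad D=S-L,\qquad v=1-u\in[0,2].
\]
The quantity $D$ is the time to spare if the target flees. Let $w_1+iw_2=e^{-i(\theta+\varphi)}mw$. From $\dot z=-1-iuz+e^{-i\theta}mw$ we obtain
\begin{equation}\label{phi}
\begin{gathered}
\dot\varphi=v-1+\frac{v\sin\varphi+w_2}{\ell},\qquad
\dot L=-1+v(1-\cos\varphi)+w_1,\\
\dot D=m-w_1-v(1-\cos\varphi).
\end{gathered}
\end{equation}
The terminal law turns away from $P$ when there is time to spare, and toward $P$ when time is short:
\begin{equation}\label{law}
u\in\operatorname{Sgn}\big(\min\{-D,\varphi\}\big).
\end{equation}
Here $\operatorname{Sgn}$ is the sign function with $\operatorname{Sgn}(0)=[-1,1]$. This inclusion is upper semicontinuous in the state and has compact convex values, so it has local solutions wherever $\ell>0$ \cite{Filippov}.

\begin{lemma}\label{L3}
Under Eq.~\eqref{M}, $m\le\mu(S):=\min\{S^2/61,1/16\}\le S/31$. If moreover $D=0$ and $\varphi=\min\{\ell,1\}$, then
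\[
2m(r+x)<(1-m)\,\ell\,(1-\cos\varphi).
\]
\end{lemma}

\begin{lemma}\label{L4}
Assume Eq.~\eqref{M}. If $D=0$ and $0\le\varphi<\min\{\ell,1\}$ at a time $t_*<t_f$, then every solution under Eq.~\eqref{law} extends to $t_f$ and satisfies $r\le S$ on $[t_*,t_f]$.
\end{lemma}

An initial state with $D\ge0$ is brought to the situation of Lemma~\ref{L4} as follows. To \emph{hold} $\varphi$ means to use $v=(\ell-w_2)/(\ell+\sin\varphi)$.

\medskip\noindent\textbf{Procedure 1.}
\begin{itemize}
\item[1.] Until $D=0$, use $u=-1$ while $\varphi<\pi$, and hold $\varphi$ once $\varphi=\pi$.
\item[2.] If now $\varphi\ge1$, use $u=1$ until $\varphi=0.9$, and then hold $\varphi$ until $D=0$.
\item[3.] Use Eq.~\eqref{law} until the impact time.
\end{itemize}

\begin{theorem}\label{T2}
Assume Eq.~\eqref{M} and $t_f\ge\pi$. Suppose that initially $r\ge13$ and, after a reflection if necessary, $0\le\varphi\le\pi$. Then the smallest miss that can be guaranteed is
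\[
\varepsilon^*=\max\{0,\ L(0)+\rho(t_f)-t_f\}.
\]
It is attained by Procedure 1 with $S$ replaced by $S+\varepsilon^*$.
\end{theorem}

The condition on $\varphi$ excludes only a strip of half-width two turning radii directly astern. Theorem~\ref{T2} and Corollary~\ref{C1} together answer Problem~\ref{P1} for the two models above. We state the answer in physical units.

\begin{corollary}\label{C2}
Consider target (T1) with $a_Tt_f\le V/16$, or target (T2) with $v_T\le V/16$. Let $t_f\ge\pi V/A$, and let initially $r\ge13V^2/A$ and $0\le\varphi\le\pi$. An interceptor with an ideal autopilot can guarantee a hit at $t_f$ if and only if
\[
A^2\ge32Vj\qquad\text{and}\qquad Vt_f\ge L(0)+\rho(t_f).
\]
\end{corollary}

\subsection{Control Effort without an Acceleration Limit}

Now let $\dot\theta=u$, with $u$ locally integrable on $[0,t_f)$ but otherwise unrestricted. As in \cite{Wang}, the control effort is $J=\frac12\int_0^{t_f}u^2dt$.

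\begin{theorem}\label{T3}
Let the target satisfy Eq.~\eqref{lin}.
\begin{itemize}
\item[(a)] From any initial state, a law that guarantees a miss $\varepsilon\ge0$ spends
\[
J\ge\frac92\int_0^{t_f}\frac{\max\{0,\rho(s)-2\varepsilon\}}{s^3}\,ds
\]
on every play with $w\equiv0$.
\item[(b)] Suppose that on $(0,t_f]$ the function $m$ is $C^1$, with $0<m\le1/16$ and $0\le s\,dm/ds\le2m$. Then, from suitable initial states, a law guarantees a hit with $J\le C\int_0^{t_f}m(s)s^{-2}ds$ on every play. The constant $C$ is absolute.
\end{itemize}
Hence, under the hypothesis of (b), a hit with finite effort can be guaranteed from some initial state if and only if $\int_0^{t_f}m(s)s^{-2}ds<\infty$.
\end{theorem}

A target with acceleration bound $a_T>0$ and no lag has $m=a_Ts$. Part (a) then gives $J\ge\frac98a_T\ln(1/\varepsilon)-O(1)$ as $\varepsilon\to0$. This effort is spent even if the target never maneuvers.

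\section{Examples}\label{S5}

The following cases evaluate the formulas above; no simulation is involved.

\paragraph{Case A: A Slow Target.}
Take $V=300$ m/s and target (T2) with $v_T=15$ m/s, $T_1=30$ s, and $T_2=5$ s. Then $j=0.1$ m/s$^3$. Under the range and time conditions of Corollary~\ref{C2}, a hit can be guaranteed exactly when $A\ge\sqrt{960}\approx31$ m/s$^2$.

\paragraph{Case B: A Constant-Speed Target.}
Let the target's lateral acceleration follow a command bounded by $a_T$ through a lag $T_1$, and let $\chi$ be the angle between the two velocities. Then $d=3$ and $j=a_T|\sin\chi|/T_1$. For an ideal autopilot the threshold is
\[
|\sin\chi|=\frac{A^2T_1}{32Va_T}.
\]
Take $V=1000$ m/s, $A=300$ m/s$^2$, $a_T=50$ m/s$^2$, and $T_1=0.5$ s. Despite the sixfold advantage in acceleration, a law that guarantees a hit must end within about $1.6$ deg of a head-on or tail-chase course.

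\paragraph{Case C: An Interceptor with Lag.}
Give the interceptor a first-order lag $T_M>0$. Against the target of Case B, we have $d=k+2$. A law that guarantees a hit must therefore end with $\sin\chi=0$, whatever $A$ and $T_M$ are. If the target has a second lag $T_2$, then $d=k+3$ and the threshold is $Va_T|\sin\chi|/(T_1T_2)=c_3|a|A/T_M$.

\section{Conclusions}\label{S6}

Fixed-time interception of an evading target was analyzed with exact planar kinematics. The critical order of the target and the sharp endgame threshold at that order were found for autopilots of every order (cf.\ Theorem~\ref{T1}). For an ideal autopilot and slow linear targets at long range, the value of the game and an optimal law were obtained (cf.\ Theorem~\ref{T2}). An integral test was given for a hit with finite effort (cf.\ Theorem~\ref{T3}).

Theorem~\ref{T1} does not decide the case $j=0$ with $d\le k+2$. The case $j=j^*$ is decided only in the setting of Theorem~\ref{T2}, whose constants $13$ and $1/16$ are not claimed to be optimal.

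\appendix
\section{Proofs for Section \ref{S3}}

\noindent\textbf{Proof of Lemma \ref{L1}.}
Along a play, the configuration stays as close to $\gamma_0$ as we wish if it starts close enough and $h$ is small. All $O(\cdot)$ terms below are uniform over such plays. Set $\tilde u=Bu+G-G_0$. Since $\partial_t\hat\theta-\partial_\nu\hat\theta=\tilde u\nu^k/k!$, we have
\[
\dot\psi=\tilde u\frac{s^k}{k!},\qquad
\dot Q=i\tilde u\int_0^se^{i\hat\theta}\frac{\nu^k}{k!}d\nu,\qquad
\dot P=\frac{s^n}{n!}(F-F_0).
\]
Put $\bar a=a$ if $k\ge1$ and $\bar a=0$ if $k=0$. Then $\hat\theta-\psi=-\bar a(s-\nu)+O(s^2)$, so
\begin{equation}\label{Qdot}
e^{-i\psi}\dot Q=\tilde u\Big[\frac{is^{n-1}}{(n-1)!}+\frac{\bar as^n}{n!}+O(s^{n+1})\Big].
\end{equation}
It follows that
\begin{equation}\label{XY}
\begin{aligned}
\dot X&=\dot\psi Y+\frac{s^n}{n!}\Big(\Re[e^{-i\psi}(F-F_0)]-\bar a\tilde u\Big)+O(s^{n+1}),\\
\dot Y&=-\dot\psi X-\frac{\tilde us^{n-1}}{(n-1)!}+O(s^n).
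\end{aligned}
\end{equation}

(a) If $|\zeta|+|E|\le M$, then $Y=O(s^n)$ and $X=O(s^{n+1})$. As $d/d\tau=s\,d/dt$, Eq.~\eqref{XY} gives $\zeta'=n(\zeta-\tilde u/B)+O(s)$. The exact expression for $\dot Y$ is affine in $u$, with locally Lipschitz coefficients. By Eq.~\eqref{Qdot}, the resulting coefficient $b$ is $1+O(s^2)$. This proves the first equation in Eq.~\eqref{red}. Next,
\[
\dot\Xi=\frac{s^n}{n!}f(\zeta)+O(s^{n+1})-
\begin{cases}\tilde uY,&k=0,\\ a_0\tilde us^n/n!,&k\ge1.\end{cases}
\]
Add this to $\dot X$. If $k=0$, the last term cancels $\dot\psi Y$. If $k\ge1$, then $\dot\psi Y=O(s^{n+1})$, and the remaining control terms must be examined. In that case
\[
\dot\Xi=\frac{a_0Y}{n}-\frac{a_0s\dot Y}{n}=\frac{s^n}{n!}\big(f(\zeta)+a_0\tilde u\big)+O(s^{n+1}),
\]
so the term $a_0\tilde us^n/n!$ enters with a plus sign, correcting the sign of the second case displayed above. Together with $-\bar a\tilde us^n/n!$ it leaves $(a_0-a)\tilde us^n/n!$, and $a_0-a$ is small. Finally, $\Re[e^{-i\psi}(F-F_0)]-\omega(w)$ is uniformly small by continuity. The second equation in Eq.~\eqref{red} follows.

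(b) Since $|\dot P-\dot Q|=O(s^{n-1})$ and the miss is at most $s^{n+1}$, we have $|X+iY|=O(s^n)$ throughout the last $s$ time units. There $\dot X=O(s^n)$ by Eq.~\eqref{XY}, and hence $X=O(s^{n+1})$. Thus $\zeta$ and $E$ are bounded. $\square$

\medskip\noindent\textbf{Proof of Lemma \ref{L2}.}
We substitute $\nu=e^{-\tau}$.

Let $k\ge1$, and define $q\in[0,1]$ by $q^n=(1-\kappa)/(1+\kappa)$. Then
\[
\int_0^1\nu^n[\kappa-\Phi_-(\cdot,\kappa)]d\nu
=(1-\kappa)\int_q^1(1-\nu^n)d\nu+\frac{2\kappa q^{n+1}}{n+1}
=\frac{n(1-\kappa)(1-q)}{n+1}.
\]
As $1-\kappa=2q^n/(1+q^n)$, we get $H(\kappa,\kappa)=a_0Bq^n(1-q)/(1+q^n)$. Its maximum is $j^*$, attained at some $\kappa\in(0,1)$. The function $\Phi_+$ is concave in $\zeta$, and $\Phi_-(\tau,\zeta)=-\Phi_+(\tau,-\zeta)$. So $H(\kappa,\cdot)$ is even and concave, and its minimum over $I$ is $H(\kappa,\kappa)$.

Let $k=0$ and $q=\sqrt{1-\kappa}$. Then
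\[
H(\kappa,\kappa)=\frac{3B^2}8\Big[\frac{(1-q^2)^2}3-\int_q^1\Big(\nu-\frac{q^2}\nu\Big)^2d\nu\Big]=\frac{B^2}2q^2(1-q)^2 .
\]
The maximum is $B^2/32$, attained at $\kappa=3/4$. For $\alpha,\beta\ge0$, the function $(\alpha\zeta+\beta)^2$ is concave in $\zeta^2$, and $\max\{0,\alpha\zeta-\beta\}^2$ is convex in $\zeta^2$. Hence $H(3/4,\zeta)$ is concave in $\zeta^2$, and only the endpoint $\zeta=0$ remains to be checked:
\[
H(\tfrac34,0)=\frac{3B^2}8\int_0^1\nu^2\min\{\tfrac34,\nu^{-2}-1\}^2d\nu=B^2\Big(\frac{11}{4\sqrt7}-1\Big)>\frac{B^2}{32}.\qquad\square
\]

\medskip\noindent\textbf{Proof of Theorem \ref{T1}(i).}
First let $d\le n$, and let $\psi_*$ be the initial value of $\psi$. Then $\psi-\psi_*=O(h)$, so Eq.~\eqref{Qdot} gives $\Re(e^{-i\psi_*}\dot Q)=O(h^n)$. Any two final positions of the interceptor therefore differ by $O(h^{n+1})$ in the direction $e^{i\psi_*}$. The constant controls $w^\pm$ produce final target positions that differ by $(2j+o(1))h^d/d!$ in this direction. One of the two plays has miss at least $jh^d/(2\,d!)$.

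Now let $d=n+1$, and suppose that the conclusion fails. Then for each integer $l\ge1$ there is a game, starting within $1/l$ of $\gamma_0$ with $h_l\le1/l$, in which some law guarantees the miss $h_l^{n+1}/l$. Set $\bar\tau_l=(\ln l)/(n+1)$. By Lemma~\ref{L1}, for large $l$ all plays of this law satisfy $|\zeta|+|E|\le M_0$ on $[0,\bar\tau_l]$. The errors in Eq.~\eqref{red} tend to zero uniformly there as $l\to\infty$.

Consider sequences of points $(\zeta,E)(\tau_l)$ taken on plays of the $l$-th law, with $l\to\infty$ along a subsequence and $\bar\tau_l-\tau_l\to\infty$. Let $K$ be the set of all limits of such sequences. It is nonempty and bounded.

Fix $(\zeta_*,E_*)\in K$ and a sequence of plays that defines it. By causality, these plays can be continued from $\tau_l$ with the constant control $w^+$, or with $w^-$. The Arzel\`a--Ascoli theorem yields two limit curves $(\zeta^\pm,E^\pm)$ on $[0,\infty)$. Both start at $(\zeta_*,E_*)$, lie in $K$, and satisfy
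\[
|(\zeta^\pm)'-n\zeta^\pm|\le n,\qquad (E^\pm)'=(n+1)E^\pm+f(\zeta^\pm)\pm j .
\]
Boundedness forces $|\zeta_*|\le1$ and $E_*=-\int_0^\infty e^{-(n+1)\tau}[f(\zeta^\pm)\pm j]d\tau$ for both signs. Subtracting gives
\begin{equation}\label{jid}
j=\frac{n+1}2\int_0^\infty e^{-(n+1)\tau}[f(\zeta^-)-f(\zeta^+)]d\tau .
\end{equation}
Let $\kappa=\sup_K|\zeta|\le1$, and choose $\delta\in\{-1,1\}$ with $\delta\zeta_*=|\zeta_*|$. Then $|\zeta^\pm|\le\kappa$ and $\delta\zeta^\pm\ge1-(1-|\zeta_*|)e^{n\tau}$. For either form of $f$, this implies
\[
|f(\zeta^-)-f(\zeta^+)|\le f(\kappa)-f(\Phi_-(\tau,|\zeta_*|)).
\]
Insert this in Eq.~\eqref{jid} and let $|\zeta_*|\to\kappa$ within $K$. By Lemma~\ref{L2}, $j\le H(\kappa,\kappa)\le j^*$, a contradiction. $\square$

\medskip\noindent\textbf{Proof of Theorem \ref{T1}(ii).}
Choose $c\in(j,j^*)$, and take $\kappa$ from the second part of Lemma~\ref{L2}. For $\lambda\in(\kappa,1)$ and $N>0$, define on $I$
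\[
g_-(\zeta)=\max\{\zeta-\lambda,\,-N(\zeta-\min I)\},\qquad g_+(\zeta)=\min\{\zeta+\lambda,\,N(\kappa-\zeta)\}.
\]
Then $\zeta-\lambda\le g_-\le0\le g_+\le\zeta+\lambda$. The flows $\Psi_\pm$ of $\zeta'=ng_\pm(\zeta)$ preserve $I$. They follow $\zeta'=n(\zeta\pm\lambda)$ until they are within $2/N$ of the endpoint they approach. Hence $\Psi_\pm\to\Phi_\pm$ as $\lambda\to1$ and $N\to\infty$, uniformly for $\zeta\in I$ and bounded $\tau$. By Lemma~\ref{L2}, we can fix $\lambda$ and $N$ so that the continuous functions
\[
E_\pm(\zeta)=-\int_0^\infty e^{-(n+1)\tau}\big[f(\Psi_\mp(\tau,\zeta))\pm c\big]d\tau
\]
satisfy $E_-<E_+$ on $I$. Using a smooth cutoff, choose a Lipschitz function $g(\zeta,E)\in[g_-,g_+]$ that equals $g_-$ for $E\ge E_+$ and equals $g_+$ for $E\le E_-$.

Let $\mathcal R=\{\zeta\in I,\ E_-\le E\le E_+\}$. Apply Lemma~\ref{L1} with $M>\max_{\mathcal R}(|\zeta|+|E|)$ and $\eta<\min\{c-j,(1-\lambda)/2\}$, and use
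\[
u=\big(\zeta-g(\zeta,E)+e_1/n\big)/b .
\]
Then $|u|\le(\lambda+\eta)/(1-\eta)<1$. For $s>0$ the closed loop is a locally Lipschitz Carath\'eodory equation, so it defines a causal law. Under it, $\zeta'=ng(\zeta,E)$, and $\zeta$ stays in $I$.

On an interval where $E>E_+(\zeta)$, the variable $\zeta$ follows $\Psi_-$. There $(E_+(\zeta))'=(n+1)E_++f(\zeta)+c$, and so
\[
(E-E_+)'=(n+1)(E-E_+)+\omega+e_2-c\le(n+1)(E-E_+).
\]
By Gronwall's inequality, $E-E_+$ cannot become positive. The same argument applies to $E_--E$. Thus $\mathcal R$ is invariant, which gives $X,Y\to0$ as $s\to0$.

For a fixed configuration and fixed $h$, the map $p\mapsto(\zeta,E)$ is a homeomorphism of the plane. The interior of $\mathcal R$ therefore corresponds to a nonempty open set of initial positions. $\square$

\section{Proofs for Section \ref{S4}}

We use the identities
\begin{equation}\label{id}
\begin{gathered}
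x=\sin\varphi+\ell\cos\varphi,\qquad y=1-\cos\varphi+\ell\sin\varphi,\\
r^2=(\ell+\sin\varphi)^2+(1-\cos\varphi)^2=\ell^2+2y .
\end{gathered}
\end{equation}

\noindent\textbf{Proof of Lemma \ref{L3}.}
Let $\bar s=\min\{s,2\}$. Then $m\le\bar s^2/64$. Since $S$ increases with $s$, also $S\ge\bar s-\bar s^3/192\ge47\bar s/48$. This gives $m\le\mu(S)$. A minimum is at most the geometric mean, so $\mu(S)\le S/\sqrt{976}\le S/31$.

For the second claim we may assume $m>0$. It suffices to prove
\begin{equation}\label{two}
\frac{2(r+x)}{\ell(1-\cos\varphi)}\le\frac{16}{\varphi^2}-1.7<\frac{1-m}m .
\end{equation}
If $\varphi=1$, the right inequality follows from $m\le1/16$. Otherwise $S=2\varphi$. With $\alpha=\bar s^2/4\le1$, we have $m\le\alpha/16$ and $\varphi^2\ge\alpha(1-\alpha/48)^2\ge\alpha(1-\alpha/24)$. Hence $1/\varphi^2\le1/\alpha+1/23$. So $(1-m)/m\ge16/\varphi^2-39/23$, and $39/23<1.7$.

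By Eq.~\eqref{id}, $(r+x)/\ell$ decreases with $\ell$. It is therefore enough to prove the left inequality for $\ell=\varphi\le1$. With $\beta=\varphi^2$, the alternating Taylor series give
\[
\frac x\varphi\le2-\frac{2\beta}3+\frac{\beta^2}{20},\qquad
\frac r\varphi\le1+\frac{r^2}{4\varphi^2}\le2-\frac{5\beta}{48}+\frac{7\beta^2}{1440}.
\]
Thus $2(r+x)/\varphi\le8-1.54\beta+0.11\beta^2$. On the other hand,
\[
\Big(\frac{16}\beta-1.7\Big)(1-\cos\varphi)\ge(16-1.7\beta)\Big(\frac12-\frac\beta{24}+\frac{\beta^2}{750}\Big)\ge8-1.517\beta+0.089\beta^2 .
\]
The last polynomial exceeds the previous one by $0.023\beta-0.021\beta^2>0$. $\square$

\medskip\noindent\textbf{Proof of Lemma \ref{L4}.}
Let $[t_*,t_1)$ be the maximal subinterval of $[t_*,t_f)$ on which $\varphi<\min\{\ell,1\}$ and $D<\ell$. On it $S<3\ell$, so $m\le\ell/10$ by Lemma~\ref{L3}. If $\varphi$ is slightly negative, then $v=2$ and $\dot\varphi>0$. Hence $\varphi\ge0$. If $D<0$, then $v=0$ or $\varphi=0$, so $\dot D\ge0$. Hence $D\ge0$ and $r\le L\le S$.

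It remains to exclude $t_1<t_f$. Suppose $t_1<t_f$, and let $\varphi_1,\ell_1,D_1$ be the values at $t_1$. Then $\ell_1\ge S/3>0$, and either $\varphi_1=\min\{\ell_1,1\}$ or $D_1=\ell_1$.

If $D_1=0$, Lemma~\ref{L3} and $r+x\ge\ell$ give $m<1-\cos\varphi$ near $t_1$. There $D$ strictly decreases wherever it is positive, so it stays zero once it vanishes. Whether or not $D_1=0$, one of the following two cases therefore occurs.

\smallskip\emph{Case 1: $D\equiv0$ on a left neighborhood of $t_1$.}
Here $\varphi_1=\min\{\ell_1,1\}$, and $v=(m-w_1)/(1-\cos\varphi)$ almost everywhere near $t_1$. By Eqs.~\eqref{phi} and \eqref{id} and the Cauchy--Schwarz inequality,
\[
\ell(1-\cos\varphi)(\dot\varphi+1)=(m-w_1)(\ell+\sin\varphi)+w_2(1-\cos\varphi)\le m(\ell+\sin\varphi+r).
\]
Since $\ell+\sin\varphi=x+\ell(1-\cos\varphi)$, Lemma~\ref{L3} and continuity give, near $t_1$,
\[
\dot\varphi\le-(1-m)+\frac{m(r+x)}{\ell(1-\cos\varphi)}<-\frac{1-m}2 .
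\]
So $\varphi-1$ and $\varphi-\ell=2\varphi-S$ are both decreasing. Neither can rise to zero at $t_1$, a contradiction.

\smallskip\emph{Case 2: $D(t_0)=0$ and $D>0$ on $(t_0,t_1)$ for some $t_0<t_1$.}
Put $\Delta=t_1-t_0$. On this interval $v=2$, so $\dot\varphi\ge0.9$ and
\begin{equation}\label{D1}
0\le D_1\le2\int_{t_0}^{t_1}m\,dt-2\int_{t_0}^{t_1}(1-\cos\varphi)\,dt .
\end{equation}
Hence $\Delta\le\varphi_1/0.9$ and $D_1\le\Delta/8<\varphi_1/7<\ell_1$. It follows that $\varphi_1=\min\{\ell_1,1\}$.

On $[t_0,t_1]$ we have $m\le0.11\varphi_1$. This is clear if $\varphi_1=1$. If $\varphi_1=\ell_1$, it follows from $m\le S/31$ and $S\le2\varphi_1+D_1+\Delta\le3.3\varphi_1$. Also $\dot L\le1-2\cos1+1/16<0$, so $\ell\ge2\varphi_1-\varphi$. With $\nu=\varphi/\varphi_1$, Eq.~\eqref{phi} then gives
\[
\dot\varphi\le\frac{2.11+\nu}{2-\nu}.
\]
Let $\underline\varphi(\beta)$ solve the corresponding equality in the backward time $\beta=t_1-t$, starting at $\varphi_1$ and stopped at $0$. By comparison, $\varphi(t_1-\beta)\ge\underline\varphi(\beta)$ for $\beta\le\Delta$. The function $\underline\varphi$ is nonincreasing and vanishes from
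\[
\beta=\varphi_1\int_0^1\frac{2-\nu}{2.11+\nu}d\nu<0.7\varphi_1
\]
onward. We have $1-\cos\varphi\ge11\varphi^2/24$ on $[0,1]$. The weight $\nu^2(2-\nu)$ on $[0,1]$ has mass $5/12$ and mean $0.72$. Jensen's inequality thus yields
\[
\int_0^\infty(1-\cos\underline\varphi)d\beta\ge\frac{11\varphi_1^3}{24}\int_0^1\frac{\nu^2(2-\nu)}{2.11+\nu}d\nu\ge\frac{11}{24}\cdot\frac5{12}\cdot\frac{\varphi_1^3}{2.83}>0.067\varphi_1^3 .
\]
The first integrand is nonincreasing. Hence, for any $\bar\Delta\ge\max\{\Delta,0.7\varphi_1\}$,
\begin{equation}\label{burn}
\int_{t_0}^{t_1}(1-\cos\varphi)dt\ge0.067\,\varphi_1^3\,\Delta/\bar\Delta .
\end{equation}

Suppose first that $\varphi_1=1$. Then $\ell\ge1$ and $\dot\varphi\ge15/16$, so we may take $\bar\Delta=16/15$. Now $\int m\,dt\le\Delta/(15\bar\Delta)$ and $1/15<0.067$. So Eq.~\eqref{burn} contradicts Eq.~\eqref{D1}.

Suppose next that $\varphi_1=\ell_1<1$. With $u=-1$ we have $|\dot z-i(z+i)|\le m$. Integrating backward from $z(t_1)+i=2i+(\varphi_1-i)e^{i\varphi_1}$ gives, for $\beta\le\Delta$,
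\[
y(t_1-\beta)\le2\cos\beta-1-\cos(\varphi_1-\beta)+\varphi_1\sin(\varphi_1-\beta)+0.11\varphi_1\beta .
\]
At $\beta=0.7\varphi_1$ the right side is at most $(-0.49+0.021+0.045+0.3+0.077)\varphi_1^2<0$. But $y\ge0$ by Eq.~\eqref{id}. Hence $\Delta<0.7\varphi_1$, and we take $\bar\Delta=0.7\varphi_1$. Since $\mu$ is nondecreasing and at most $1/16$,
\[
\int_{t_0}^{t_1}m\,dt\le\int_{D_1}^{D_1+\Delta}\mu(2\varphi_1+\beta)d\beta
\le\frac{D_1}{16}+\int_0^\Delta\frac{(2\varphi_1+\beta)^2}{61}d\beta
\le\frac{D_1}{16}+0.064\,\varphi_1^3\frac\Delta{\bar\Delta}.
\]
The last step uses that the integrand increases and that $(2.7^3-8)/183<0.064$. Together with Eqs.~\eqref{D1} and \eqref{burn}, this gives $7D_1/8<0$, a contradiction. $\square$

\medskip\noindent\textbf{Proof of Theorem \ref{T2}.}
\emph{Lower bound.} Let $\theta_0,\varphi_0,\ell_0$ be the initial values, and let the target use the constant control $w=e^{i(\theta_0+\varphi_0)}$. Measure positions from $p(0)$ along this direction. The target ends at $\ell_0+\sin\varphi_0+\rho(t_f)$. Since $|\theta-\theta_0|\le t$ and $\varphi_0\le\pi\le t_f$, the interceptor advances at most
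\[
\int_0^{t_f}\cos(\max\{0,\varphi_0-t\})\,dt=\sin\varphi_0+t_f-\varphi_0 .
\]
The miss is therefore at least $L(0)+\rho(t_f)-t_f$.

\emph{Upper bound.} First let $D(0)\ge0$. As long as $\ell\ge3$, holding is admissible and Eq.~\eqref{phi} gives the following facts.
\begin{itemize}
\item In both turns $|\dot\varphi|\ge47/48$, so they last at most $3.21$ and $2.29$.
\item While $\varphi=\pi$ is held, $v\ge47/48$. Thus $\dot D<-1$, and $\ell$ and $r$ increase.
\item In the second turn $0\le\dot D\le1/8$, so this turn ends with $0\le D<0.3$.
\item While $\varphi=0.9$ is held, $v\ge0.77$ and $\dot D<-0.16$. This stage lasts at most $1.9$.
\end{itemize}
So $r$ can decrease for at most $7.4$ time units, at a rate of at most $17/16$. Hence $r>5$ and $\ell^2\ge r^2-2r>15$, and the condition $\ell\ge3$ never fails in steps 1 and 2. Also $D\ge0$ keeps $s\ge L\ge3$. Step 3 therefore starts before $t_f$, with $D=0$ and $0\le\varphi<1<\ell$. Lemma~\ref{L4} applies, and $r\le S$ holds during the whole engagement.

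If $D(0)=-\varepsilon^*<0$, postpone the final time to $t_f+\varepsilon^*$ and keep $P$ fixed after $t_f$. The shifted function $m$ is continuous and satisfies Eq.~\eqref{M}. On $[0,t_f]$, the quantity $S$ becomes $S+\varepsilon^*$, so the new $D(0)$ is zero. The first case gives $r(t_f)\le\varepsilon^*$. $\square$

\medskip\noindent\textbf{Proof of Theorem \ref{T3}.}
(a) Take a play with $w\equiv0$ and $J<\infty$. At any time-to-go $s$, the target could start moving $P$ along the fixed direction of the current $P-p$. This would produce a miss of at least $r+\rho(s)-s$. By causality, $r\le s-\rho(s)+\varepsilon$ on the given play. So the last arc of length $s$ has a chord of length at most $s-\rho(s)+2\varepsilon$.

Regard $\theta$ as a function of time-to-go, and let $\bar\theta_s$ be its mean over $[0,s]$. The chord has length at least $\int_0^s\cos(\theta-\bar\theta_s)$. Therefore
\[
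\Lambda(s):=\frac12\int_0^s(\theta-\bar\theta_s)^2d\nu\ge\max\{0,\rho(s)-2\varepsilon\}.
\]
Set $Z(s)=s(\theta(s)-\bar\theta_s)=\int_0^s\nu\,\frac{d\theta}{d\nu}\,d\nu$, so that $d\Lambda/ds=Z^2/(2s^2)$. Hardy's inequality \cite[Theorem 330]{HLP} states that $\int Z^2s^{-4}ds\le\frac49\int(dZ/ds)^2s^{-2}ds$, with both integrals over $(0,t_f)$. The right side equals $\frac89J$. With Fubini's theorem,
\[
J\ge\frac94\int_0^{t_f}\frac{d\Lambda/ds}{s^2}ds\ge\frac92\int_0^{t_f}\frac{\Lambda}{s^3}ds .
\]

(b) Write $z=re^{i\sigma}$, where $\sigma$ is the look angle. Then
\[
\dot r=-\cos\sigma+w_r,\qquad \dot\sigma=\frac{\sin\sigma+w_\perp}r-u,\qquad w_r^2+w_\perp^2\le m^2 .
\]
Put $g=1-\cos\sigma$ and $\tilde S=s-2\rho(s)\in[7s/8,s]$. We keep $r=\tilde S(1-g/5)$. To second order in $\sigma$, this equates $\tilde S$ with the time-to-go estimate $r(1+\sigma^2/10)$ of \cite{Jeon}. Start on this surface with $\sigma\in(0,\pi)$ and $m\le g\le8m$, and choose $u$ so that
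\[
\tilde S\dot g=-4g+10m-2mg-5w_r .
\]
This causal law makes the derivative of $r-\tilde S(1-g/5)$ vanish. The ratio $\Gamma=g/m$ satisfies
\[
\tilde S\dot\Gamma=-4\Gamma+10-2g-\frac{5w_r}m+\Gamma\,\frac{\tilde S}{m}\frac{dm}{ds}.
\]
The right side is at least $7/8$ when $\Gamma=1$, and at most $-1$ when $\Gamma=8$. Hence $m\le g\le8m\le1/2$ for all $s>0$. It follows that $\sqrt m\le\sin\sigma\le4\sqrt m$, $|\dot g|\le48m/\tilde S$, and $0.9\tilde S\le r\le\tilde S$. Thus the law is defined up to $t_f$, we have $r\to0$, and
\[
|u|=\Big|\frac{\sin\sigma+w_\perp}r-\frac{\dot g}{\sin\sigma}\Big|\le\frac{61\sqrt m}s .
\]
This proves (b). The last statement of the theorem follows because, by Fubini's theorem, $\int_0^{t_f}\rho s^{-3}ds$ and $\int_0^{t_f}ms^{-2}ds$ converge or diverge together. $\square$

\end{document}
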